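# Second-Order Bilevel Optimization with a Nonsmooth Lower Level: The Optimal Rate Is $\epsilon^{-5/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the second-order oracle complexity of nonconvex-strongly-convex bilevel optimization when the lower level contains a known convex term, such as a constraint or an $\ell_1$ penalty. The goal is a point where no direction decreases the hyper-objective at a rate above $\epsilon$, after a linear perturbation of the lower level of size at most $\epsilon$. We give a deterministic lifted quartic Newton method (LQN) that finds such a point with $\mathcal O(\epsilon^{-5/3})$ oracle calls. The bound is dimension-free and needs no constraint qualification. For box constraints and $\ell_1$ penalties, the arithmetic cost is polynomial. We prove a matching $\Omega(\epsilon^{-5/3})$ lower bound for the class, valid for all randomized algorithms. Third-order oracles attain $\mathcal O(\epsilon^{-3/2})$. Hence Hessians, which can replace third derivatives for smooth lower levels, cannot replace them here.

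## 1 Introduction

We study the bilevel problem

$$
\min_{x\in\mathbb R^{d_x}}\varphi(x):=f(x,y^*(x)),\qquad y^*(x):=\operatorname*{argmin}_{y\in\mathbb R^{d_y}}\ g(x,y)+h(y).\tag{1}
$$

The functions $f$ and $g$ are smooth, and $g$ is strongly convex in $y$. The function $h$ is closed, convex and known to the algorithm. It can encode the feasible set of a follower, the penalty of an elastic net, or the box of a dual support vector machine.

For $h=0$, first-order methods find an $\epsilon$-stationary point with $\tilde{\mathcal O}(\epsilon^{-7/4})$ calls (Chen et al., 2023, building on Kwon et al., 2023). Cubic regularization (Nesterov and Polyak, 2006) lowers the exponent to $3/2$, but $\nabla^2\varphi$ contains third derivatives of $g$ (Bi et al., 2026). The FSBA method of Yang et al. (2026) reaches the same exponent with Hessians alone. This is possible because $\nabla^3g$ enters only through its product with one adjoint vector, which a difference of Hessians approximates.

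For $h\ne0$, the hyper-objective is generally nonsmooth, and the adjoint vector jumps when the active set changes. The main guarantees are first-order. They concern penalty or KKT residuals (Kwon et al., 2024; Lu and Mei, 2023) or Goldstein stationarity (Kornowski et al., 2024). This leads to our question:

*How much do Hessians accelerate bilevel optimization with a nonsmooth lower level, and can they still replace third derivatives?*

We prove that the second-order complexity is $\Theta(\epsilon^{-5/3})$, whereas third derivatives give $\mathcal O(\epsilon^{-3/2})$. Table 1 places these results next to earlier ones.

**Table 1.** Oracle complexities for fixed problem constants. BSP denotes a backward stationary point (Definition 2.2).

| Lower level | Oracle | Method | Criterion | Calls |
|---|---|---|---|---|
| Smooth | 1st | Chen et al. (2023) | Gradient | $\tilde{\mathcal O}(\epsilon^{-7/4})$ |
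| Smooth | 2nd | Yang et al. (2026) | Gradient | $\tilde{\mathcal O}(\epsilon^{-3/2})$ |
| Convex composite | 1st | Lu and Mei (2023) | KKT | $\tilde{\mathcal O}(\epsilon^{-4})$ |
| Convex constraints | 1st | Kwon et al. (2024) | Penalty gradient | $\tilde{\mathcal O}(\epsilon^{-3})$ |
| Linear inequalities | 1st | Kornowski et al. (2024) | $(\epsilon,\epsilon)$-Goldstein | $\tilde{\mathcal O}(d_x\epsilon^{-4})$ |
| Convex $h$ | 2nd | **Theorems 3.4 and 4.1** | BSP | $\Theta(\epsilon^{-5/3})$ |
| Convex $h$ | 3rd | **Theorem 3.6** | BSP | $\mathcal O(\epsilon^{-3/2})$ |

*Note:* The three middle rows use different criteria and less smoothness than we do. Two of them do not require strong convexity.

For the upper bound, we penalize the lower-level optimality residual while keeping the graph of $\partial h$ as an exact constraint. Keeping complementarity explicit is a known device (Jia et al., 2023). Linearizing the residual would give the usual $\epsilon^{-2}$ rate of composite methods (Cartis et al., 2011; Drusvyatskiy and Paquette, 2019). We add one difference of Hessians, as FSBA does, and absorb the change in the adjoint vector by a quartic term.

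The lower bound is the main technical contribution. Existing bilevel lower bounds include those for gradients and Hessian-vector products (Chen et al., 2026). Tight full-Hessian bounds are known for minimax problems (Zhou et al., 2026; Guo and Xu, 2026). Our criterion adds a difficulty: the allowed perturbation is far larger than one link of a hard chain, so it could break the chain. We therefore encode a fault-tolerant computation in the hyper-objective.

**Paper organization.** Section 2 states the model. Section 3 presents LQN and its analysis, and Section 4 gives the lower bound. Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and tensors, and $[t]_+=\max\{t,0\}$. The *slope* of a function $\phi$ on a set $\Gamma$ is

$$
|\nabla\phi|_\Gamma(z):=\limsup_{z'\to z,\ z'\in\Gamma}\frac{[\phi(z)-\phi(z')]_+}{\|z-z'\|}.
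$$

We omit $\Gamma$ when it is the whole space. In that case, the slope of a differentiable function is its gradient norm. Throughout, $0<\epsilon\le1$.

**Assumption 2.1.**

- (a) $h$ is proper, closed and convex, and $g(x,\cdot)$ is $(1/\kappa)$-strongly convex.
- (b) $f$, $\nabla f$ and $\nabla^2f$ are $1$-Lipschitz.
- (c) $\nabla g$, $\nabla^2g$ and $\nabla^3g$ are $1$-Lipschitz.
- (d) The initial point satisfies $\varphi(x_0)-\inf\varphi\le\Delta$ and $\|y^*(x_0)\|\le R_0$.

For $h=0$, these are the assumptions of Yang et al. (2026), after division by the largest smoothness constant. An *order-$p$ oracle* returns the values and all derivatives up to order $p$ of $f$ and $g$ at a point $(x,y)$. Computations with $h$ are not oracle calls.

For a *tilt* $u\in\mathbb R^{d_y}$, define

$$
y_u^*(x):=\operatorname*{argmin}_y\ g(x,y)+h(y)-\langle u,y\rangle,\qquad\varphi_u(x):=f(x,y_u^*(x)).
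$$

**Definition 2.2.** A point $x$ is an *$\epsilon$-backward stationary point* ($\epsilon$-BSP) if $|\nabla\varphi_u|(x)\le\epsilon$ for some $u$ with $\|u\|\le\epsilon$.

The tilt is the feasibility residual of an approximate KKT system. The slope tests every direction, so it rejects concave kinks of $\varphi_u$ that Clarke stationarity accepts.

For $h=0$, the gradient of $(x,u)\mapsto\varphi_u(x)$ is $\mathcal O(\kappa^3)$-Lipschitz (Ghadimi and Wang, 2018). The definition then reduces to the usual one, up to this factor. For general $h$, it certifies a nearby problem and need not place $x$ near a stationary point of $\varphi$ itself.

**Proposition 2.3.** Under Assumption 2.1,
$$\|y_u^*(x)-y_{u'}^*(x')\|\le\kappa(\|x-x'\|+\|u-u'\|).$$
In particular, $|\varphi_u(x)-\varphi_{u'}(x)|\le\kappa\|u-u'\|$.

## 3 Lifted Quartic Newton Method

### 3.1 The LQN Method

We work with $z=(x,y,w)$ and define

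$$
\Gamma:=\{z:w\in\partial h(y)\},\qquad r(z):=\nabla_yg(x,y)+w,\qquad L_v(z):=f(x,y)+\langle v,r(z)\rangle.
$$

The set $\Gamma$ is closed. Every $z\in\Gamma$ satisfies $y=y_u^*(x)$ with $u=r(z)$. An approximate KKT point of "minimize $f$ over $\Gamma$ subject to $r=0$" certifies a BSP.

**Lemma 3.1.** If $z\in\Gamma$ and $|\nabla L_v|_\Gamma(z)\le\epsilon/(3\kappa)$, then $|\nabla\varphi_{r(z)}|(x)\le\epsilon$ and $\|v\|\le2\kappa$.

With $\lambda:=4\kappa/\epsilon$, our merit function is

$$
\Phi(z):=f(x,y)+\psi(r(z)),\qquad\psi(u):=\max_{\|v\|\le4\kappa}\Big\{\langle v,u\rangle-\frac{\|v\|^2}{2\lambda}\Big\}.
$$

The gradient $\nabla\psi(u)$ is the projection of $\lambda u$ onto the ball of radius $4\kappa$.

**Algorithm 1 (LQN).**

*Input:* $z_0=(x_0,y_0,w_0)\in\Gamma$ with $\|r(z_0)\|\le\epsilon$. Set
$$\theta=10^{-4}\min\{\kappa^{-2}\epsilon^{3/2},(\epsilon/\kappa)^{5/3}\},\qquad\tau=\theta/(8\kappa^2).$$

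Starting from $z=z_0$, repeat:

1. Compute $v=\nabla\psi(r(z))$ and the Jacobian $J=Dr(z)$.
2. Compute $H=\nabla^2f(x,y)+\tau^{-1}\big(\nabla^2g(x,y+\tau v)-\nabla^2g(x,y)\big)$, padded with zeros in $w$.
3. Define
$$\mathcal R(s)=\lambda\|Js\|^2+\theta\|s\|^2+\kappa\|s\|^3+\lambda\|s\|^4,$$
$$m(s)=\langle\nabla L_v(z),s\rangle+\tfrac12\langle Hs,s\rangle+2\mathcal R(s).$$
4. Find $s\in\Gamma-z$ with $m(s)\le0$ and $|\nabla m|_{\Gamma-z}(s)\le\epsilon/(6\kappa)$.
5. If $\mathcal R(s)\le\theta$, return $z+s$. Otherwise replace $z$ by $z+s$.

Each iteration makes two oracle calls. Step 4 makes none, and it is solvable because $m$ is coercive.

### 3.2 Convergence Analysis of LQN

The first lemma gives descent, and the second justifies the stopping rule.

**Lemma 3.2.** For every $s$, we have $\Phi(z+s)-\Phi(z)\le m(s)-\mathcal R(s)$.

**Lemma 3.3.** If the step satisfies $\mathcal R(s)\le\theta$, then $v^+:=v+4\lambda Js$ satisfies
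$$|\nabla L_{v^+}|_\Gamma(z+s)\le\epsilon/(3\kappa),\qquad\text{and}\qquad\|r(z+s)\|\le\epsilon.$$

**Theorem 3.4.** Under Assumption 2.1, LQN returns an $\epsilon$-BSP, together with its tilt, after

$$
\mathcal O\Big((\Delta+\kappa\epsilon)\big(\kappa^{5/3}\epsilon^{-5/3}+\kappa^2\epsilon^{-3/2}\big)\Big)
$$

second-order oracle calls. Finding $z_0$ takes $\mathcal O(\kappa\log(2+R_0/\epsilon))$ first-order calls.

### 3.3 An Efficient Version of LQN

Step 4 does not require global minimization.

**Proposition 3.5.** Step 4 can be performed by projected gradient descent on $\Gamma-z$. Over the whole run, this takes $\mathcal O((\Delta+\kappa\epsilon)\kappa^3\epsilon^{-3})$ projections and matrix-vector products.

If $h$ is separable and piecewise linear, the graph of $\partial h$ is a product of planar polygonal lines. For a box or an $\ell_1$ penalty, a projection therefore costs $\mathcal O(d_y)$ operations. The arithmetic cost of LQN is then polynomial in the dimensions, $\kappa$, $\Delta$ and $1/\epsilon$.

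### 3.4 Improved Results with Third-Order Oracles

Third derivatives give a quadratic model of the entire residual $r$.

**Theorem 3.6.** Under Assumption 2.1 and after the same initialization, an $\epsilon$-BSP can be found with $\mathcal O((\Delta+\kappa\epsilon)\kappa^2\epsilon^{-3/2})$ third-order oracle calls.

The exponent $3/2$ is the optimal one for single-level problems with Lipschitz Hessians (Carmon et al., 2020).

## 4 A Matching Lower Bound for Second-Order Methods

**Theorem 4.1.** There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $\epsilon\le c$ and $\epsilon/c\le\Delta\le\epsilon^{-1/3}$. There are dimensions and a convex function $h$ such that, for every randomized algorithm making at most

$$c\,\Delta\,\epsilon^{-5/3}$$

second-order oracle calls, some pair $(f,g)$ has both of these properties:

- It satisfies Assumption 2.1 with $\kappa=\kappa_0$, $x_0=0$ and $R_0=1$.
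- The algorithm outputs an $\epsilon$-BSP with probability at most $1/10$.

The construction uses hidden unit vectors, called *keys*, and quadratic *gates* that map each key to its neighbors in a sequence. An oracle call reveals only a constant number of keys.

Loading one gate takes a step of length about $\epsilon^{2/3}$ and lowers the objective by about $\epsilon^{5/3}$. The gate's output has size about $\epsilon^{4/3}$, so a tilt can falsify about $\epsilon^{-2/3}$ gates. We connect the gates by a program that tolerates these faults. It uses the backtracking idea of noisy search and interactive coding (Feige et al., 1994; Schulman, 1996).

An algorithm can also propose a point that is far from any execution of the program. At a stationary point, such a defect forces another run at twice the scale. If the last run is also defective, a smooth backup chain in the style of Carmon et al. (2020) is switched on. These remedies are inactive at $x=0$, so they do not contribute to $\Delta$.

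### 4.1 The Hard Instance

Below, $C$ and $c$ denote positive absolute constants whose values may change. The small constant $c_0$ is fixed by Lemma 4.4. Let $n$ be a large power of $4$, and choose

$$\delta=n^{-3/2}=2^{-K},\qquad N=\lfloor n/100\rfloor,\qquad1\le E\le n^2.$$

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$
\operatorname{cut}(v)=\chi(101-\|v\|)v,\qquad\nu(v)=\chi(100\|v\|-1)\frac v{\|v\|},\qquad\operatorname{near}(v)=\chi(2-4\|v\|),
$$

$$
\ell(v)=\sqrt{1+\|v\|^2}-1,\qquad\phi(v)=\exp(-\|v\|^2),\qquad\zeta(t)=\int_{-\infty}^t\chi(s-1)\,ds,
$$

with $\nu(0)=0$.

**Keys and gates.** Draw $p_0,\dots,p_{EN}$ independently and uniformly from the unit sphere of $\mathbb R^d$. A *tape* is a vector $a=(a^i)_{|i|\le2n}$ whose *cells* $a^i$ lie in $\mathbb R^d$.

In *epoch* $e\in\{0,\dots,E-1\}$, cell $i$ has the key $p^i:=p_{eN+\min\{[i]_+,N\}}$. The gate and its masked version are

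$$
\pi_e(a)^i=p^i\sum_{|i'-i|\le4}\langle p^{i'},a^{i'}\rangle^2,\qquad\hat\pi_e(a)=\pi_e(a)+\Xi_e(\cdot,a,a).
$$

The *masks* $\Xi_e$ are order-three tensors with independent $\mathcal N(0,s^2)$ entries, where $s^2=c_0^2/(100d(4n+1))$. We call the masks *small* if $\|\Xi_e\|\le c_0$ for all $e$.

**The program.** Given an input $X\in\mathbb R^d$ and answer tapes $b_1,\dots,b_{j-1}$, define a head position $\rho_j$, a memory $S_j$ and a query $A_j$:

$$
\rho_j=\sum_{k<j}\big(2\chi(10\|b_k\|-1)-1\big),\qquad
S_j^i=\begin{cases}X,&i\le0,\\ \sum_{k<j}\nu(\operatorname{cut}(b_k)^i),&i\ge1,\end{cases}
$$

$$A_j^i=\chi(2-|i-\rho_j|)\,\nu(S_j^i).$$

The head advances after a strong answer and retreats after a weak one.

A *run* consists of a clock $t\in\mathbb R$ and tapes $a_1,b_1,\dots,a_n,b_n$, in this order. Given gate readings $q_1,\dots,q_n$, its *defect* is

$$
V=\frac1n\sum_{j=1}^n\Big[\ell\big(a_j-\chi_{2j-1}(t)A_j\big)+\ell\big(b_j-\chi_{2j}(t)\operatorname{cut}(q_j)\big)\Big],\tag{2}
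$$

where $\chi_k(t)=\chi(2n(t-2)-k+1)$. With zero defect, the tapes are written one at a time as $t$ goes from $2$ to $3$.

**Upper-level variables.** Epoch $e$ has an input $X_e$, backup vectors $Z_{e,1},\dots,Z_{e,N}\in\mathbb R^d$, and runs $(e,l)$ for $l=0,\dots,K$. The Euclidean coordinates of $x$ are

$$
X_e,\qquad Z_{e,k}/\sqrt n,\qquad2^l(t,a/n,b/n)\ \text{ for each run }(e,l).\tag{3}
$$

Let $\alpha_l=\min\{2^l/n,1\}$. For an array $Q$ of tapes, let $V_{e,l}(x,Q)$ be the defect of run $(e,l)$ with input $X_e$ and readings $q_j=Q_{e,l,j}/\alpha_l^2$. The true array is

$$Q_{e,l,j}(x)=\hat\pi_e(\operatorname{cut}(\alpha_la_j)).$$

**The rerun penalty.** For $1\le l\le K$, set

$$
P_{e,l}=\delta2^l\Big(\frac{10V_{e,l-1}}{c_0}-3-t_{e,l}\Big),\qquad
\Psi(x,Q)=\Big(\delta^2+\sum_{e,l}[P_{e,l}]_+^2\Big)^{1/2}.
$$

The function $\Psi$ depends on neither the keys nor the masks.

**The smooth part.** The *yield* of run $(e,l)$ measures how much of the epoch's last key it contains:

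$$Y_{e,l}=\sum_{j=1}^n\sum_{i\ge N}\big\langle p^i,\operatorname{cut}(a_j/\sqrt n)^i\big\rangle^2.$$

We use three flags. The flag $\beta_e$ says that epoch $e$ has been reached, $D_e$ says that its clocks have moved, and $\omega_e$ switches on its backup chain. Set $\beta_0=1$ and

$$
\beta_{e+1}=\chi\Big(\operatorname{near}(Z_{e,N}-p_{eN+N})^2+\sum_l\chi(t_{e,l}-4)^2\,\chi(10^5Y_{e,l}-1)^2\Big),
$$

$$
D_e=\chi\Big(\sum_lt_{e,l}^2\Big),\qquad
\omega_e=\chi\Big(D_e\big(1-\operatorname{near}(X_e-p_{eN})\big)+\frac{V_{e,K}(x,Q(x))}{c_0}\Big).
$$

Let $\beta_{e,1}=\beta_e$, and let $\beta_{e,k}=\operatorname{near}(Z_{e,k-1}-p_{eN+k-1})$ for $k\ge2$. Define $F=\sum_eF_e$, where

$$
\begin{aligned}
F_e={}&\delta\big[\zeta(7-t_{e,0})+\zeta(\|X_e\|)+1-\beta_e\,\phi(X_e-p_{eN})\big]\\
&+\frac\delta{\sqrt n}\sum_{k=1}^N\Big[\zeta(\|Z_{e,k}\|)+\omega_e\big(1-\beta_{e,k}\,\phi(Z_{e,k}-p_{eN+k})\big)\Big].
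\end{aligned}
$$

**The bilevel problem.** Let $y=(y^x,y^Q,y^0)$ have the shape of $(x,Q)$, followed by one scalar. For a small absolute constant $\gamma$, set

$$
f(x,y)=F(x)+\frac{y^0}{\gamma^2},\qquad
g(x,y)=\frac12\|y\|^2-\gamma\langle y^x,x\rangle-\gamma\sum_{e,l,j}\big\langle\operatorname{cut}(y^Q_{e,l,j}),Q_{e,l,j}(x)\big\rangle.
$$

### 4.2 Analysis of the Hard Instance

Lemmas 4.2–4.5 assume small masks. The first two establish regularity and supply $h$.

**Lemma 4.2.** The derivatives of $f$ of orders $1$ to $3$, and those of $g$ of orders $2$ to $4$, are bounded by $C$. The function $g(x,\cdot)$ is $1/2$-strongly convex. Moreover, $\Psi$ is $C$-Lipschitz and $\nabla\Psi$ is $(C/\delta)$-Lipschitz, with constants independent of $\gamma$.

**Lemma 4.3.** There is a proper closed convex $h$, independent of the keys and masks, such that every tilt $u=(u',u^0)$ with $\|u\|\le\gamma\delta$ gives

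$$
\varphi_u(x)=F(x)+\Psi\big((x,Q(x))+u'/\gamma\big)+u^0/(2\gamma^2).\tag{4}
$$

Also, $\varphi(0)-\inf\varphi\le7E\delta$ and $\|y^*(0)\|\le1$.

The next lemma states the fault tolerance of the program.

**Lemma 4.4.** For a sufficiently small absolute $c_0$, the following holds. Let $(\tilde x,\tilde Q)$ be within distance $c_0\delta$ of $(x,Q(x))$. If

$$\|X_e-p_{eN}\|\le1/2,\qquad t_{e,l}\ge5,\qquad V_{e,l}(\tilde x,\tilde Q)\le c_0,$$

then $\beta_{e+1}(x)=1$.

It implies that no small tilt creates an early stationary point.

**Lemma 4.5.** There is an absolute $c_1\in(0,\gamma^3]$ such that $\|u\|\le c_1\delta$ and $\|\nabla\varphi_u(x)\|\le c_1\delta$ imply $\beta_E(x)=1$.

Finally, the masks keep the keys hidden from randomized algorithms.

**Lemma 4.6.** Fix $n$ and $E$. Any randomized algorithm making at most $EN/8-1$ second-order calls outputs $\hat x$ with $\beta_E(\hat x)=0$ with probability tending to one as $d\to\infty$. The convergence is uniform over algorithms.

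Taking $\delta\asymp\epsilon$ and $E\asymp\Delta/\epsilon$ gives $EN\asymp\Delta\epsilon^{-5/3}$, which yields Theorem 4.1.

**Remark 4.7.** The functions (4) are continuously differentiable. Theorem 4.1 therefore also holds if the slope is replaced by the distance from zero to the Clarke subdifferential. It further holds for the criterion $\|\nabla\mathcal L_\lambda^*(x)\|\le\epsilon$, for any $\lambda\ge1/\epsilon$. Here

$$\mathcal L_\lambda^*(x)=\min_y\{f+\lambda(g+h)\}-\lambda\min_y\{g+h\}$$

is the penalty function underlying FSBA. On our instance, it differs from $\varphi$ by a constant.

## 5 Conclusion

With a known convex term in the lower level, finding backward stationary points has second-order oracle complexity $\Theta(\epsilon^{-5/3})$. LQN attains this rate deterministically, and randomization cannot improve it. Third-order oracles attain $\mathcal O(\epsilon^{-3/2})$, so they are strictly stronger on this class.

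## References

- D. Azagra and C. Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. *J. Math. Anal. Appl.*, 2017.
- J. Bi, J. Li, M. Hong and S. Zhang. On second-order methods for bilevel optimization. arXiv:2606.20534, 2026.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- C. Cartis, N. Gould and Ph. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.*, 2011.
- L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, revised 2026.
- L. Chen, Y. Ma and J. Zhang. Near-optimal fully first-order algorithms for finding stationary points in bilevel optimization. arXiv:2306.14853, 2023.
- D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.
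- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- Y. Guo and Z. Xu. An order-optimal second-order algorithm for nonconvex–concave minimax optimization. arXiv:2612.42152, 2026.
- X. Jia, C. Kanzow, P. Mehlitz and G. Wachsmuth. An augmented Lagrangian method for optimization problems with structured geometric constraints. *Math. Program.*, 2023.
- G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang and S. Sra. First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771, 2024.
- J. Kwon, D. Kwon, S. Wright and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.
- J. Kwon, D. Kwon, S. Wright and R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. *ICLR*, 2024.
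- Z. Lu and S. Mei. First-order penalty methods for bilevel optimization. arXiv:2301.01716, 2023.
- Yu. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
- L. Schulman. Coding for interactive communication. *IEEE Trans. Inf. Theory*, 1996.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- S. Yang, C. Liu, L. Chen and J. C. S. Lui. Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431, 2026.
- Q. Zhou, L. Chen, L. Luo and C. Liu. Envelope cubic regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2610.20345, 2026.

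## Appendix A. Future Directions

- Theorem 4.1 uses a specially designed convex $h$. We do not know whether box constraints alone force the exponent $5/3$.
- The hard instance has very large dimension and constant $\kappa$. The optimal dependence on these two parameters is not determined here.
- LQN gives a first-order certificate. We make no claim about second-order stationarity.

## Appendix B. Useful Lemmas

Call a map *tame* if its derivatives of orders $1$ to $4$ are bounded by absolute constants. In every dimension, the maps $\operatorname{cut}$, $\nu$, $\operatorname{near}$, $\ell$, $\phi$, $\zeta(\|\cdot\|)$ and $\chi(\|\cdot\|^2)$ are tame. So are compositions of tame maps and products of bounded tame maps.

**Lemma B.1.** Let $G_1,\dots,G_M$ be tame, and suppose that each variable occurs in $\mathcal O(1)$ of them. Then $(G_1,\dots,G_M)$ is tame. The sum $\sum_bG_b$ has first derivative bounded by $C\sqrt M$, and derivatives of orders $2$ to $4$ bounded by $C$.

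*Proof.* By polarization, it suffices to bound derivatives along a unit direction $\xi$. Let $\xi_b$ be its restriction to the variables of $G_b$. Then $\sum_b\|\xi_b\|^k\le C$ for $k\ge2$, and $\sum_b\|\xi_b\|\le C\sqrt M$. ∎

**Lemma B.2.** Let $\|p\|=1$ and $\|Z-p\|\ge1/4$. Move $Z$ toward $p$ at unit speed. Then $\operatorname{near}(Z-p)$ does not decrease, and $\zeta(\|Z\|)-\phi(Z-p)$ decreases at rate at least $c$.

*Proof.* The distance $\|Z-p\|$ decreases at unit rate. For $\|Z\|\ge1$, the norm $\|Z\|$ decreases at rate at least $(\|Z\|-1)/(\|Z\|+1)$. Hence neither $\zeta(\|Z\|)$ nor $-\phi(Z-p)$ increases.

If $\|Z\|\ge2$, the first term decreases at rate at least $1/3$. Otherwise $\varrho=\|Z-p\|\in[1/4,3]$, and the second decreases at rate $2\varrho\exp(-\varrho^2)\ge c$. ∎

**Lemma B.3.**

- (a) A tensor $\Xi\in(\mathbb R^M)^{\otimes3}$ with independent $\mathcal N(0,s^2)$ entries satisfies $\|\Xi\|\le10s\sqrt M$ with probability at least $1-2\exp(-M)$.
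- (b) Let $p$ be uniform on the unit sphere of $\mathbb R^d$, and let $\Pi$ be a fixed orthogonal projection of rank $k$. Then $\mathbb E\exp(d\|\Pi p\|^2/4)\le2^{k/2}$.

*Proof.* (a) Take a $1/6$-net of the sphere with at most $13^M$ points. The norm is at most twice the maximum over triples from the net. The failure probability is thus at most $2\cdot13^{3M}\exp(-25M/2)$.

(b) Write a standard Gaussian vector as $G=\|G\|p$. Jensen's inequality in $\|G\|^2$ bounds the expectation by $\mathbb E\exp(\|\Pi G\|^2/4)=2^{k/2}$. ∎

## Appendix C. The Proofs of Sections 2 and 3

### C.1 The Proof of Proposition 2.3

Let $y=y_u^*(x)$ and $y'=y_{u'}^*(x')$. Monotonicity of $\partial h$ gives

$$\langle\nabla_yg(x,y)-\nabla_yg(x',y'),y-y'\rangle\le\langle u-u',y-y'\rangle.$$

The left side is at least $\|y-y'\|^2/\kappa-\|x-x'\|\|y-y'\|$. This proves the first claim. The second follows because $f$ is $1$-Lipschitz. ∎

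### C.2 The Proof of Lemma 3.1

The set $\Gamma$ is parametrized by

$$z(x,u)=\big(x,\ y_u^*(x),\ u-\nabla_yg(x,y_u^*(x))\big),$$

and $L_v(z(x,u))=\varphi_u(x)+\langle v,u\rangle$. Since $\kappa\ge1$, Proposition 2.3 gives

$$\|z(x,u)-z(x',u')\|\le3\kappa(\|x-x'\|+\|u-u'\|).$$

Varying $x$ with $u=r(z)$ fixed proves the slope bound.

If $v\ne0$, move $u$ in the direction $-v/\|v\|$. Then $L_v$ decreases at rate at least $\|v\|-\kappa$. Hence $\|v\|\le\kappa+\epsilon\le2\kappa$. ∎

### C.3 The Proof of Lemma 3.2

Since $\|v\|\le4\kappa$, the Hessian of $L_v$ is $5\kappa$-Lipschitz. Taylor's theorem gives

$$\|H-\nabla^2L_v(z)\|\le\tau\|v\|^2/2\le\theta,\qquad\|r(z+s)-r(z)-Js\|\le\|s\|^2/2.$$

The gradient of $\psi$ is $\lambda$-Lipschitz. Therefore

$$
\begin{aligned}
\Phi(z+s)-\Phi(z)&\le L_v(z+s)-L_v(z)+\tfrac\lambda2\|r(z+s)-r(z)\|^2\\
&\le\langle\nabla L_v(z),s\rangle+\tfrac12\langle Hs,s\rangle+\tfrac\theta2\|s\|^2+\tfrac{5\kappa}6\|s\|^3+\lambda\|Js\|^2+\tfrac\lambda4\|s\|^4\\
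&\le m(s)-\mathcal R(s).\qquad∎
\end{aligned}
$$

### C.4 The Proof of Lemma 3.3

By the choice of $v^+$,

$$
\begin{aligned}
\nabla L_{v^+}(z+s)-\nabla m(s)={}&\nabla L_v(z+s)-\nabla L_v(z)-Hs+4\lambda\big(Dr(z+s)-J\big)^\top Js\\
&-4\theta s-6\kappa\|s\|s-8\lambda\|s\|^2s.
\end{aligned}
$$

The norm of this vector is at most

$$9\kappa\|s\|^2+5\theta\|s\|+4\lambda\|s\|\|Js\|+8\lambda\|s\|^3.$$

Each of the four terms of $\mathcal R(s)$ is at most $\theta$. In particular $\|s\|\le1$. The last expression is therefore at most

$$14\kappa^{1/3}\theta^{2/3}+12\lambda^{1/4}\theta^{3/4}\le\big(14\cdot10^{-8/3}+12\sqrt2\cdot10^{-3}\big)\frac\epsilon\kappa\le\frac\epsilon{6\kappa}.$$

Together with Step 4, this proves the slope bound. Lemma 3.1 then gives $\|v^+\|\le2\kappa$.

Since $\sqrt{\lambda\theta}\le0.02$, we have $\|v\|\le2\kappa+4\sqrt{\lambda\theta}<3\kappa$. The projection defining $v$ is thus inactive, so $r(z)=v/\lambda$. Finally,

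$$\|r(z+s)\|\le\frac{3\kappa}\lambda+\|Js\|+\frac{\|s\|^2}2\le\frac{3\kappa+1.5\sqrt{\lambda\theta}}\lambda\le\epsilon.\qquad∎$$

### C.5 The Proof of Theorem 3.4

We have $\kappa\|u\|-\kappa^2/(2\lambda)\le\psi(u)\le\lambda\|u\|^2/2$. By Proposition 2.3,

$$\inf_\Gamma\Phi\ge\inf\varphi-\kappa\epsilon/8,\qquad\Phi(z_0)\le\varphi(x_0)+3\kappa\epsilon.$$

By Lemma 3.2, each iteration except the last lowers $\Phi$ by more than $\theta$. There are thus at most $1+(\Delta+4\kappa\epsilon)/\theta$ iterations. Lemmas 3.1 and 3.3 show that the output is an $\epsilon$-BSP.

For initialization, iterate $y^+=\operatorname{prox}_h(y-\nabla_yg(x_0,y))$ from $y=0$. This map contracts by the factor $1-1/\kappa$. The vector $w=y-\nabla_yg(x_0,y)-y^+$ lies in $\partial h(y^+)$, and $\|r(x_0,y^+,w)\|\le2\|y^+-y\|$. The stated number of calls follows. ∎

### C.6 The Proof of Proposition 3.5

We have $\|J\|\le\sqrt2$, $\|\nabla L_v(z)\|\le7\kappa$ and $\|H\|\le5\kappa$. Hence $m(s)\le0$ implies $\|s\|\le3$. Using $\lambda\ge4\kappa$, differentiation gives

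$$\|\nabla^2m(s)\|\le410\lambda\ \text{ for }\|s\|\le4,\qquad\|\nabla m(s)\|\le1240\lambda\ \text{ for }\|s\|\le3.$$

Let $\eta=1/(2500\lambda)$. Starting from $s=0$, let $s^+$ be a projection of $s-\eta\nabla m(s)$ onto $\Gamma-z$. Comparison with $s$ gives

$$\langle\nabla m(s),s^+-s\rangle\le-\|s^+-s\|^2/(2\eta).$$

By induction, $\|s^+-s\|\le1$ and $m(s^+)\le m(s)-\|s^+-s\|^2/(4\eta)$.

Comparison with any feasible $s'$ gives

$$\big\langle\nabla m(s)+(s^+-s)/\eta,\ s'-s^+\big\rangle\ge-\|s'-s^+\|^2/(2\eta).$$

The slope at $s^+$ is therefore at most $2\|s^+-s\|/\eta$. Stop when this is at most $\epsilon/(6\kappa)$.

Every other inner step lowers $m$ by $\Omega(\epsilon^3/\kappa^3)$. By Lemma 3.2, the decreases of $m$ over all outer iterations sum to at most $\Delta+4\kappa\epsilon$. There is one stopping step per outer iteration, and these also fit within the stated bound. ∎

### C.7 The Proof of Theorem 3.6

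Let $\hat f(s)$ and $\hat r(s)$ be the quadratic Taylor polynomials of $f$ and $r$ at $z$. Run Steps 4 and 5 with

$$m(s)=\hat f(s)+\psi(\hat r(s))-\Phi(z)+2\kappa\|s\|^3,\qquad\mathcal R(s)=\kappa\|s\|^3,\qquad\theta=10^{-4}\kappa^{-2}\epsilon^{3/2}.$$

Since $\psi$ is $4\kappa$-Lipschitz, the Taylor error in $\Phi$ is at most $(1+4\kappa)\|s\|^3/6\le\mathcal R(s)$. Thus Lemma 3.2 and the iteration count remain valid.

At termination, put $v^+=\nabla\psi(\hat r(s))$. Then

$$\|\nabla L_{v^+}(z+s)-\nabla m(s)\|\le9\kappa\|s\|^2\le\epsilon/(6\kappa).$$

Lemma 3.1 gives the slope bound and $\|v^+\|\le2\kappa$. Hence $\|r(z+s)\|\le2\kappa/\lambda+\|s\|^3/6\le\epsilon$. ∎

## Appendix D. The Proofs of Section 4

### D.1 The Proof of Lemma 4.2

**The function $g$.** We have $\|\pi_e(a)\|\le3\|a\|^2$. By (3), $\alpha_la_j$ is a block of $x$ multiplied by a factor at most one. Hence $Q_{e,l,j}(x)$ is bounded and tame.

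The summands involving $Q$ use disjoint variables, so Lemma B.1 bounds the derivatives of $g$. It also gives $\nabla_{yy}^2g\succeq(1-C\gamma)I\succeq I/2$.

**The defects.** At most four cells of $A_j$ are nonzero. Thus $A_j$ is a bounded tame function of $\rho_j$, $(S_j^i)_{i\ge1}$ and $X$. The first two arguments are sums of at most $n$ tame functions of distinct tapes.

Apply Lemma B.1 and the chain rule to (2). Along a direction with component $\xi$ in $(nt,a,b)$ and components $\dot X,\dot q$, for $k\le3$,

$$|D^kV|\le\frac Cn\sum_{j=1}^n\big(\sqrt n\|\xi\|+\|\dot X\|+\|\dot q_j\|\big)^k.\tag{5}$$

In the coordinates (3), $\sqrt n\,\xi$ equals the displacement of the run divided by $\delta2^l$. Also $\alpha_l^2\sqrt n\ge\delta2^l$. Let $\xi_{e,l}$ be the displacement of run $(e,l)$ and its entries of $Q$. For $k=1,2$, inequality (5) gives

$$|D^kV_{e,l}|\le C\Big(\frac{\|\xi_{e,l}\|}{\delta2^l}+\|\dot X_e\|\Big)^k.$$

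**The function $\Psi$.** Since $\sum_l\delta2^l\le2$, the preceding bound yields $\|DP\|\le C$ and $\|D^2P\|\le C/\delta$ for the vector $P=(P_{e,l})$. The map $P\mapsto(\delta^2+\|[P]_+\|^2)^{1/2}$ is $1$-Lipschitz and has a $(1/\delta)$-Lipschitz gradient. The claims about $\Psi$ follow.

**The function $f$.** At level $K$ we have $\delta2^K=1$, and $q_j$ is a tame function of $a_j$. The argument for (5) shows that $V_{e,K}(x,Q(x))$ has bounded derivatives of orders $1$ to $3$. The same is then true of $\omega_e$.

By Lemma B.1 and (3), all the flags $\beta$ are tame functions of $\sqrt n\,x$. The first line of $F_e$ therefore has $k$th derivative at most $C\delta n^{k/2}$.

Next consider

$$\frac\delta{\sqrt n}\sum_k\big(1-\beta_{e,k}\,\phi(Z_{e,k}-p_{eN+k})\big).$$

Its value and gradient are at most $C\delta\sqrt n=C/n$. Its second and third derivatives are at most $C\delta n$. The sum of the terms $(\delta/\sqrt n)\zeta(\|Z_{e,k}\|)$ has the same derivative bounds.

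Consequently $\|\nabla F_e\|\le C/n$, and the next two derivatives of $F_e$ are at most $C$. Each $F_e$ involves only epochs $e-1$ and $e$. Since $E\le n^2$, summing proves the claim for $f$. ∎

### D.2 The Proof of Lemma 4.3

We use smooth convex interpolation, as in Taylor et al. (2017) and Azagra and Mudarra (2017), and give the argument in full.

On the slab $\mathcal S=\{W=(\xi,\sigma):|\sigma|\le\gamma\delta\}$, define

$$U(W)=\tfrac14\|W\|^2+\gamma^2\sigma\,\Psi(\xi/\gamma).$$

The gradient of the second term is $(\gamma\sigma\nabla\Psi,\gamma^2\Psi)$. By Lemma 4.2 it is $C\gamma$-Lipschitz on $\mathcal S$. For small $\gamma$, the function $U$ is thus $0.4$-strongly convex and has a $0.6$-Lipschitz gradient.

Write $G=\nabla U(W)$ and $G'=\nabla U(W')$. Since $0.4\ge0.6^2$,

$$U(W')\ge U(W)+\langle G,W'-W\rangle+\tfrac12\|G'-G\|^2.\tag{6}$$

Define the closed convex function

$$h(y)=\sup_{W'\in\mathcal S}\Big\{\langle W'-G',y\rangle+\tfrac12\|G'\|^2-U(W')\Big\}.$$

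By (6), the supremum at $y=G$ is attained at $W'=W$. Hence $h$ is proper and $W-G\in\partial h(G)$.

Now take $W=(\gamma(x,Q(x)),0)+u$. For small $\gamma$, each tape $G^Q_{e,l,j}$ has norm below $100$, so the cutoffs in $y$ are inactive near $G$. Therefore

$$\nabla_yg(x,G)=G-W+u.$$

This gives $y_u^*(x)=G$. Reading its last coordinate proves (4).

At $x=0$, all defects and all $\omega_e$ vanish. Thus $F(0)\le7E\delta$, $\Psi(0,0)=\delta$ and $y^*(0)=(0,\gamma^2\delta)$. Since $F\ge0$ and $\Psi\ge\delta$, the remaining claims follow. ∎

### D.3 The Proof of Lemma 4.4

Tildes denote variables read from $(\tilde x,\tilde Q)$. By (3) and $\alpha_l\ge1/n$,

$$\|\tilde a-a\|\le c_0,\qquad\sum_j\|\tilde q_j-q_j\|^2\le c_0^2n,\qquad\|\tilde X-p^0\|\le3/4,\qquad\tilde t\ge3.$$

Compute $\rho_j,S_j,A_j$ from $\tilde X$ and $\tilde b$. Note that $\|A_j\|\le2$.

**Few steps are bad.** Call step $j$ *good* if

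$$\|a_j-A_j\|\le10^{-3}\quad\text{and}\quad\|\tilde b_j-\pi_e(A_j)\|\le10^{-3}.$$

By (2) and Markov's inequality, all but $C\sqrt{c_0}\,n$ indices satisfy

$$\|\tilde a_j-A_j\|,\quad\|\tilde b_j-\operatorname{cut}(\tilde q_j)\|,\quad\|\tilde q_j-q_j\|\ \le\ c_0^{1/4}.$$

For such an index, $\|a_j\|\le3$, so $q_j=\hat\pi_e(a_j)$. This is within $Cc_0^{1/4}$ of $\pi_e(A_j)$, and the cutoff of $\tilde q_j$ is inactive. The step is therefore good when $c_0$ is small. The number $B$ of bad steps is at most $C\sqrt{c_0}\,n$.

**Scores.** Step $j$ *writes* cell $i\ge1$ if $w=\nu(\operatorname{cut}(\tilde b_j)^i)$ is nonzero. Every step writes at most $10100^2$ cells.

Give each cell $i\ge1$ a score $m^i$, initially zero. Each write adds $\langle p^i,w\rangle-\|w\|/2$ to it. Call a cell *valid* if $i\le0$ or $m^i\ge1$.

Every valid cell satisfies

$$\langle p^i,\nu(S_j^i)\rangle\ge1/2.$$

For $i\ge1$, this follows from $\langle p^i,S_j^i\rangle-\|S_j^i\|/2\ge m^i$. For $i\le0$, it follows from $\|\tilde X-p^0\|\le3/4$.

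**Good steps.** Put $\sigma=\sum_i\langle p^i,A_j^i\rangle^2\le4$. We have $\pi_e(A_j)^i=\sigma^ip^i$ with $0\le\sigma^i\le\sigma$. Here $\sigma^i=\sigma$ for $|i-\rho_j|\le2$, and $\sigma^i=0$ for $|i-\rho_j|\ge6$. Hence $\sigma\le\|\pi_e(A_j)\|\le4\sigma$.

A good step has three properties.

1. If it writes cell $i$, then $\|\tilde b_j^i\|>0.01$. Thus $\sigma^i\ge0.009$ and $\langle p^i,\tilde b_j^i\rangle\ge0.8\|\tilde b_j^i\|$. The score rises by at least $0.3\|w\|$. At most twelve cells are written.
2. If a valid cell lies within distance $1$ of $\rho_j$, then $\sigma\ge1/4$. Hence $\|\tilde b_j\|\ge0.2$ and the head moves by $+1$.
3. If the head does not move by $-1$, then $\|\tilde b_j\|>0.1$ and $\sigma\ge0.024$. Every cell $i\ge1$ within distance $2$ of $\rho_j$ is then written with $\|w\|=1$.

**A potential.** Let $\operatorname{sg}(i)$ be $+1$ for valid cells and $-1$ otherwise. Define

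$$\Theta=\int_{-n}^{\rho}\operatorname{sg}(\lceil t\rceil)\,dt+10\sum_{i\ge1}\min\{m^i,2\}.$$

In each step, first move the head and then update the scores. By property 1, the update in a good step lowers neither term. There are three cases for a good step.

- The head moves by $-1$. By property 2 it crosses only invalid cells, so the integral rises by $1$.
- All cells within distance $2$ are valid. The head moves by $+1$, and the integral rises by $1$.
- Neither case holds. By property 3, an invalid cell gains at least $0.3$, so $\Theta$ rises by at least $3-1$.

A bad step lowers $\Theta$ by at most $C$. Its total increase is therefore at least $n-CB$.

Initially $\Theta=n$. If $M$ distinct cells are ever written, then finally $\Theta\le n+21M$. Hence $M\ge(n-CB)/21$.

Discard the cells $i\le N+4$ and the at most $CB$ cells written by bad steps. For small $c_0$ and large $n$, it follows that at least

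$$\frac1{12}\Big(\frac n{21}-N-4-CB\Big)\ge\frac n{400}$$

good steps write a cell beyond $N+4$.

By property 1, each such step has $\sum_{i\ge N}\langle p^i,A_j^i\rangle^2\ge0.009$. Its contribution to $Y_{e,l}$ is at least $(\sqrt{0.009}-10^{-3})^2/n\ge0.0081/n$. Thus $Y_{e,l}\ge2\cdot10^{-5}$. Since $t_{e,l}\ge5$, we obtain $\beta_{e+1}=1$. ∎

### D.4 The Proof of Lemma 4.5

Take $c_1\le\gamma c_0$. In (4), $F$ is evaluated at $x$, while $\Psi$ is evaluated at a point $(\tilde x,\tilde Q)$ within $c_0\delta$ of $(x,Q(x))$.

In this proof, $V_{e,l}$ means the perturbed defect for $l<K$ and the unperturbed defect for $l=K$. These are the versions that occur in (4). Note that $F$ is nonincreasing in each flag $\beta$ and nondecreasing in each $\omega_e$.

**The forward direction of a run.** Increase its clock at unit rate. At the clock value used by its defect, at most one $\chi_k'$ is nonzero. Move the $k$th tape with velocity $\chi_k'$ times its target in (2), namely $A_j$ or $\operatorname{cut}(q_j)$.

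Each target depends only on the input and earlier tapes. All later factors $\chi_{k'}$ vanish together with their derivatives. Hence the defect has derivative zero along this direction.

The direction has norm at most $C2^l$ in the coordinates (3). A tape moves only when $t<4$, where its yield does not affect $\beta_{e+1}$. Thus $\beta_{e+1}$ does not decrease.

If $D_e=1$ or $\operatorname{near}(X_e-p_{eN})=1$, then $\omega_e$ has derivative zero as well. In either case $F$ does not increase.

**Step 1: all rerun penalties are small.** Suppose that $P_{e,l}>0$. We construct a unit direction $\xi_{e,l}$ with three properties: it decreases $P_{e,l}$ at rate at least $c\delta$, it leaves the other components of $P$ unchanged to first order, and it does not increase $F$.

If $D_e=1$, use the normalized forward direction of run $(e,l)$.

If $D_e<1$, all clocks of the epoch satisfy $|t|<1$ and $|\tilde t|<2$. The defect $V_{e,l-1}$ is then $1/n$ times the sum of $\ell$ over its perturbed tapes. Positivity of $P_{e,l}$ gives $V_{e,l-1}>c_0/10$, so one of these tapes has norm at least $c$.

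Shrink that tape at unit speed in the coordinates (3). This decreases $V_{e,l-1}$ at rate at least $c2^{-l}$, and hence $P_{e,l}$ at rate at least $c\delta$. It does not affect $F$, since $l-1<K$ and $t<4$.

Within an epoch all directions are of the same type. Their supports are therefore disjoint. If $\|[P]_+\|>\delta$, the unit direction

$$\sum_{e,l}\frac{[P_{e,l}]_+}{\|[P]_+\|}\,\xi_{e,l}$$

decreases $\varphi_u$ at rate at least $c\delta$. This is impossible for small $c_1$. Thus every $P_{e,l}\le\delta$, which gives $\tilde t_{e,l}\ge10V_{e,l-1}/c_0-4$. In particular,

$$V_{e,l-1}>c_0\quad\Longrightarrow\quad t_{e,l}\ge5.\tag{7}$$

**Step 2: every reached epoch is completed.** Suppose that $\beta_e=1$ and $\beta_{e+1}<1$. Write $\mu=\operatorname{near}(X_e-p_{eN})$. Each of the following exhaustive cases gives a contradiction when $c_1$ is small.

*Case 1: $\omega_e=1$.* Let $k$ be the first index with $\operatorname{near}(Z_{e,k}-p_{eN+k})<1$. It exists because $\beta_{e+1}<1$, and it satisfies $\beta_{e,k}=1$.

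Move $Z_{e,k}$ toward its key. No flag $\beta$ decreases, and $\Psi$ is unchanged. By Lemma B.2 and (3), $\varphi_u$ has slope at least $c\delta$.

*Case 2: $D_e<1$ and $\mu<1$.* No run of this epoch has started writing, so its defects are locally independent of $X_e$.

Move $X_e$ toward $p_{eN}$. Then $\Psi$ is unchanged and $\omega_e$ does not increase. Lemma B.2 again gives slope at least $c\delta$.

*Case 3: $\omega_e<1$, and $D_e=1$ or $\mu=1$.* The definition of $\omega_e$ gives $V_{e,K}<c_0$ and $\mu>0$. Hence $\|X_e-p_{eN}\|<1/2$.

If $t_{e,0}\le5$, then $\zeta'(7-t_{e,0})=1$, and the forward direction of run $(e,0)$ gives slope at least $c\delta$. Therefore $t_{e,0}>5$.

Let $l$ be the first level with $V_{e,l}\le c_0$. If $l\ge1$, then (7) gives $t_{e,l}\ge5$. Lemma 4.4, with zero perturbation when $l=K$, now yields $\beta_{e+1}=1$.

Since $\beta_0=1$, induction gives $\beta_E=1$. ∎

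### D.5 The Proof of Lemma 4.6

We adapt the information recursion of Simchowitz et al. (2018) from spiked matrices to a chain of spiked tensors. Fix the algorithm's random seed. Constants $C_n$ may depend on $n$ and $E$, but not on $d$ or the algorithm.

**A game.** Regard all the masked gates as one array $\mathcal T$ of $d\times d\times d$ tensors. Each tensor is Gaussian noise plus at most one term $p_k\otimes p_{k'}\otimes p_{k'}$, where $|k-k'|\le4$.

For a subspace $\mathcal U\subset\mathbb R^d$, let $\mathcal T|_{\mathcal U}$ consist of all contractions of these tensors with one vector of $\mathcal U$, in any slot. Equivalently, it consists of their projections onto the orthogonal complement of $(\mathcal U^\perp)^{\otimes3}$.

A player starts with $\mathcal U_0=\{0\}$. In round $r$, the player sees $\mathcal T|_{\mathcal U_{r-1}}$ and the keys with index below $4r$. The player then adds at most $C_n$ vectors to obtain $\mathcal U_r$. Let $\Pi_r$ be the projection onto $\mathcal U_r$, and put

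$$M_r=d\sum_{k\ge4r}\mathbb E\|\Pi_rp_k\|^2.$$

We claim that, for $r\le EN/4$,

$$M_r\le C_n(M_{r-1}+1).\tag{8}$$

Given all keys, compare the observations through $\mathcal T|_{\mathcal U_{r-1}}$ with a reference experiment. In that experiment, delete every signal term containing a key of index at least $4r$. Every deleted term has both indices at least $4(r-1)$. Its observed projection has squared norm at most

$$\|\Pi_{r-1}p_k\|^2+2\|\Pi_{r-1}p_{k'}\|^2.$$

Orthogonalize the observed linear functionals in chronological order. Given the past, each new observation is Gaussian with variance $s^2$ in both experiments. By the chain rule, the relative entropy equals $1/(2s^2)$ times the expected squared norm of the observed projection of the deleted signal. Its average over the keys is at most $C_nM_{r-1}$.

In the reference experiment, $\mathcal U_r$ is independent of $p_k$ for every $k\ge4r$. Apply the Donsker–Varadhan inequality

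$$\mathbb E_{\mathbb P}T\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}\exp(T)$$

with $T=d\|\Pi_rp_k\|^2/4$. Lemma B.3(b) bounds the last term by $C_n$. Summing over $k$ proves (8).

Since $M_0=0$, all these $M_r$ are bounded independently of $d$. By Markov's inequality, with probability $1-\mathcal O(C_n/d)$,

$$\|\Pi_rp_k\|^2\le10^{-10}/n\qquad\text{for all }r\le EN/4\text{ and }k\ge4r.\tag{9}$$

**Simulating the oracle.** For query $j$, add all $\mathbb R^d$-valued components of $(x,y)$ in round $2j-1$. The resulting contractions give the value, gradient and Hessian of $g$. They also give the values and Jacobians of all gate readings.

To compute the Hessian of $V_{e,K}(x,Q(x))$, we additionally need each gate tensor contracted with the gradient of $V_{e,K}$ in the corresponding reading. These gradients are now known. Add their cells in round $2j$.

It remains to handle the keys that occur explicitly in $F$. Put $k_0=4(2j-1)$, and assume (9). For $k\ge k_0$, every component $Z$ of the query satisfies

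$$\|Z-p_k\|^2\ge1-\|\Pi_{2j-1}p_k\|^2>1/4.$$

Every yield associated with $p_k$ is at most $101^2n\|\Pi_{2j-1}p_k\|^2<10^{-5}$. Thus all corresponding factors $\operatorname{near}(\cdot-p_k)$ and $\chi(10^5Y-1)$ vanish in a neighborhood of the query.

It follows that the flag multiplying $\phi(\cdot-p_k)$ vanishes there whenever $k>k_0$. Only the keys $p_0,\dots,p_{k_0}$ are needed, and the player has them before choosing the next query.

Let the player always answer as though these factors vanish. On the event (9), the simulation is exact.

If the algorithm makes $J\le EN/8-1$ calls, add the components of its output in round $2J+1$. Since $4(2J+1)\le EN$, the same estimates apply to $p_{EN}$. They give $\beta_E(\hat x)=0$. ∎

### D.6 The Proofs of Theorem 4.1 and Remark 4.7

Let $C_*\ge1$ be the derivative bound for $f$ and $g$ in Lemma 4.2, and divide $f,g,h$ by $C_*$. Conditions (a)–(c) of Assumption 2.1 then hold with $\kappa_0=2C_*$. An $\epsilon$-BSP of the rescaled problem is a $C_*\epsilon$-BSP of the original problem.

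Take the largest power $n$ of $4$ for which $c_1n^{-3/2}\ge C_*\epsilon$. Then $\delta\asymp\epsilon$. Set $E=\lfloor c_2\Delta/\delta\rfloor$, with $c_2$ a small absolute constant. The assumed range of $\Delta$ gives $1\le E\le n^2$. Lemma 4.3 gives condition (d).

For sufficiently large $d$, Lemmas B.3(a) and 4.6 show that, with probability at least $0.9$, the masks are small and $\beta_E(\hat x)=0$. On this event, Lemma 4.5 shows that $\hat x$ is not an $\epsilon$-BSP. This holds for every algorithm making at most

$$EN/8-1\ge c\,\Delta\,\epsilon^{-5/3}$$

calls. Averaging yields fixed keys and small masks on which the algorithm fails with probability at least $0.9$. This proves the theorem.

For the remark, work before rescaling. The proof of Lemma 4.3 gives

$$\min_y\{g(x,y)+h(y)-\langle u,y\rangle\}=-U(W).$$

Adding $f/\lambda$ to the lower level adds $F(x)/\lambda$ and produces the tilt $u^0=-1/(\lambda\gamma^2)$. This tilt has size at most $\gamma\delta$, because $\lambda\ge1/\epsilon$ and $\epsilon\le\gamma^3\delta$. Hence

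$$\mathcal L_\lambda^*(x)=F(x)+\Psi(x,Q(x))-\frac1{4\lambda\gamma^4}=\varphi(x)-\frac1{4\lambda\gamma^4}.\qquad∎$$
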